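\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}

\title[The Lagrange multiplier selected by the ALM]{On the Lagrange multiplier selected by augmented Lagrangian methods under pointwise constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} Under pointwise constraints the augmented Lagrangian method works in $L^2$, whereas the Lagrange multipliers are measures and need not be unique. For Morse--Bott contact sets carrying a sufficiently integrable multiplier, and for arbitrarily singular analytic contact sets of semi-infinite programs under a strong uniqueness condition, we prove that the whole sequence of multipliers converges weakly-$*$ and we identify the limit. It is the Lagrange multiplier that minimizes an explicit entropy, whose exponent is determined by the volume of the nearly active set. The limit does not depend on the initial multiplier or on the penalty rule, and it is the same for ADMM and for the quadratic penalty method. We also obtain the profile of concentration and the exact rates of convergence, with their constants. For $C^\infty$ data with flat contact, convergence fails completely: generically, every Lagrange multiplier is a cluster point.

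{\bf Keywords:} State constraints, Semi-infinite programming, Measure-valued Lagrange multiplier, Augmented Lagrangian method, ADMM.

\section{Introduction}
Pointwise constraints are basic in optimal control and in semi-infinite programming. Their Lagrange multipliers are measures (cf. \cite{Casas}), but the augmented Lagrangian method (ALM) and ADMM update a multiplier in $L^2$ (cf. \cite{GSY,KW}). These methods thus run in a space which usually contains no Lagrange multiplier. With state constraints among his motivations, Tan \cite{Tan} asked how the convergence of the multipliers can be characterized in such a situation. For pointwise constraints the question has three parts.
\begin{enumerate}[$\bullet$]
\item Does the whole sequence converge when the Lagrange multiplier is not unique?
\item Which multiplier is the limit, and does it depend on the initial point, the penalty rule or the method?
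\item How do the multipliers concentrate, and what is the exact rate of the method?
\end{enumerate}

We study these questions for the model problem
\begin{equation}\label{eq:P}
\min\theta(u)\quad\mbox{s.t.}\quad (Su)(x)\le\psi(x)\quad\forall\ x\in\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^d$ is the closure of a bounded open set, $\cU$ is a real Hilbert space, $S:\cU\to C(\Omega)$ is bounded and linear, and $\psi\in C(\Omega)$. The function $\theta:\cU\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, strongly convex with modulus $c_0>0$, and finite at some feasible point. Let $u^*$ be the minimizer. We exclude the trivial case $0\in\partial\theta(u^*)$. The slack, the contact set and the set of Lagrange multipliers are
\[
s=\psi-Su^*,\qquad Z=\{s=0\},\qquad
\cM=\{\mu\ge0:\ \supp\mu\subset Z,\ -S^*\mu\in\partial\theta(u^*)\},
\]
where $\mu$ ranges over finite Borel measures. If $Z$ is a null set, then $\cM$ contains no element of $L^2(\Omega)$. Given $\lambda^0\in L^2(\Omega)$ and $\beta_k>0$, the classical ALM reads
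\begin{equation}\label{eq:ALM}
\left\{\begin{aligned}
u^k&=\arg\min_u\Big\{\theta(u)+\frac1{2\beta_k}\big\|(\lambda^{k-1}+\beta_k(Su-\psi))_+\big\|^2\Big\},\\
\lambda^k&=(\lambda^{k-1}+\beta_k(Su^k-\psi))_+ .
\end{aligned}\right.
\end{equation}
We put $t_k=\beta_1+\dots+\beta_k$, and we denote the duality gap of $\lambda\ge0$ by
\[
G(\lambda)=\theta(u^*)-\inf_u\{\theta(u)+\langle\lambda,Su-\psi\rangle\}.
\]

The primal iterates converge without any multiplier (cf. \cite{ACT,Tan}). For smooth $\theta$, Tan also proved that $\lambda^k$ converges when tested against the range of $S$, which led him to the essential Lagrange multiplier. This does not distinguish between elements of $\cM$, since they all agree on that range. For finitely many constraints, Lu, Su and Tan \cite{LST} allow nonsmooth objectives and compute exact rates in a homogeneous contact model. In function spaces, the results known to us for the ALM \cite{KSW,KW} and the quadratic penalty method \cite{HK} give weak-$*$ convergence along subsequences, and hence full convergence when the multiplier is unique. Upper bounds for the error of the penalty method are proved in \cite{HSW}. Chizat \cite{Chizat} determined the worst-case orders of gradient methods for problems over measures, among them $k^{-2/(d+2)}$ in the $L^2$ geometry.

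We show that the answers are governed by the way in which $s$ vanishes. Let $V(\eps)=|\{s<\eps\}|$ be the volume of the nearly active set.

\begin{Definition}\label{def:reg}
The contact is regular, with exponent $\kappa\in(0,+\infty)$ and contact measure $\nu$, if, as $\eps\to0^+$,
\[
\frac{V(r\eps)}{V(\eps)}\to r^\kappa\quad\forall\ r>0,\qquad
\frac{1_{\{s<\eps\}}\,dx}{V(\eps)}\stackrel{*}{\rightharpoonup}\nu .
\]
The entropy of $\mu\in\cM$ is then
\[
\cE(\mu)=\int\Big(\frac{d\mu}{d\nu}\Big)^{p}d\nu,\qquad p=\frac{\kappa+2}{\kappa+1},
\]
with $\cE(\mu)=+\infty$ if $\mu$ is not absolutely continuous with respect to $\nu$.
\end{Definition}

Regular contact implies $|Z|=0$ and $\supp\nu\subset Z$. Conversely, if $\Omega$ and $s$ are subanalytic and $|Z|=0$, then the contact is regular, whatever the singularities of $Z$ (Lemma \ref{lem:reg}).

\begin{Assumption}\label{ass}
One of the following holds.
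\begin{enumerate}[(A)]
\item (Morse--Bott contact.) $Z$ is a compact smooth submanifold without boundary, possibly disconnected, of codimension $n$ in $\Sigma$, where $\Sigma$ is the interior of $\Omega$ or a smooth open part of $\partial\Omega$. The slack is $C^2$ near $Z$, and the Hessian $Q_z$ of $s|_\Sigma$ on the normal space of $Z$ in $\Sigma$ is positive definite for all $z\in Z$. If $\Sigma\subset\partial\Omega$, the inward derivative $b(z)$ of $s$ is positive; otherwise we put $b=1$. For some $\alpha\in(0,1]$, $S$ is bounded into $C^{1,\alpha}$ of a neighborhood of $Z$ in $\Omega$. Some multiplier has finite entropy.
\item (Finitely many variables.) $\cU$ is finite-dimensional, $(Su)(x)=\langle a(x),u\rangle_\cU$, the contact is regular, and
\begin{equation}\label{eq:SU}
0\in\operatorname{int}\big(\partial\theta(u^*)+\operatorname{cone}a(\supp\nu)\big),
\end{equation}
where $\operatorname{cone}$ denotes the convex conic hull.
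\end{enumerate}
\end{Assumption}

In case (A) the contact is regular as well. We have $\kappa=n/2$ in the interior and $\kappa=n/2+1$ on the boundary, and $\nu$ is proportional to $b^{-1}(\det Q_z)^{-1/2}dz$. If $Z$ is finite, the entropy condition only says that $\cM\neq\emptyset$, which follows from Slater's condition. For finite-valued $\theta$, condition (\ref{eq:SU}) is the strong uniqueness of $u^*$ with respect to the constraints indexed by $\supp\nu$.

For $t>0$ let $\eps(t)>0$ be the unique solution of
\begin{equation}\label{eq:eps}
t\int_\Omega(\eps(t)-s)_+\,dx=1 .
\end{equation}
Our main result is the following selection principle.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, $\cE$ has a unique minimizer $\mu^*$ on $\cM$. Write $\mu^*=\varphi^{\kappa+1}\nu$ with $\varphi\ge0$, and $E=\cE(\mu^*)\in(0,+\infty)$. Let $\lambda^0\in L^2(\Omega)$ and $\beta_k>0$ be arbitrary with $t_k\to+\infty$, and put $\eps_k=\eps(t_k)$. Then the iterates (\ref{eq:ALM}) have the following properties.
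\begin{enumerate}[(1)]
\item The whole sequence $\lambda^k$ converges weakly-$*$ to $\mu^*$.
\item We have
\[
\|\lambda^k\|^2\sim\frac{2E}{\kappa+2}\,t_k\eps_k,\qquad
G(\lambda^k)\sim\frac{\kappa E}{\kappa+2}\,\eps_k,\qquad
\|u^k-u^*\|_\cU=o(\sqrt{\eps_k}).
\]
If $\varphi$ has a continuous representative on $\Omega$, then
\[
\big\|\lambda^k-t_k(\eps_k\varphi-s)_+\big\|_{L^1(\Omega)}\to0 .
\]
\item If $\beta_k/t_k\to0$, for instance if the penalty is fixed, then
\[
\theta(u^*)-\theta(u^k)\sim\frac{\kappa E}{\kappa+1}\,\eps_k ,
\]
and in case (B) the error $\|u^k-u^*\|_\cU$ is exactly of order $\eps_k$.
\end{enumerate}
\end{theorem}

For example, suppose that $Z$ consists of nondegenerate interior points $z_1,\dots,z_N$. Then $\eps_k\sim c\,t_k^{-2/(d+2)}$, and the ALM selects the multiplier $\sum m_i\delta_{z_i}$ which minimizes
\[
\sum_{i=1}^N m_i^{\frac{d+4}{d+2}}\big(\det D^2s(z_i)\big)^{\frac1{d+2}} .
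\]
Such a statement cannot hold when there are several multipliers in the space of the iteration, because each of them is a fixed point. The selection is caused by the absence of a multiplier in $L^2$.

The same limit is selected by ADMM, which for $\beta>0$ and $\zeta^0,\lambda^0\in L^2(\Omega)$ reads
\begin{equation}\label{eq:ADMM}
\left\{\begin{aligned}
u^k&=\arg\min_u\Big\{\theta(u)+\langle\lambda^{k-1},Su\rangle+\frac\beta2\|Su-\zeta^{k-1}\|^2\Big\},\\
\zeta^k&=\min\{\psi,\ Su^k+\lambda^{k-1}/\beta\},\qquad
\lambda^k=\lambda^{k-1}+\beta(Su^k-\zeta^k).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{thm:ADMM}
Under Assumption \ref{ass}, statements (1) and (2) of Theorem \ref{thm:main} hold for (\ref{eq:ADMM}), with $t_k=\beta k$.
\end{theorem}

Smoothness of the data cannot replace the regularity of the contact.

\begin{theorem}\label{thm:flat}
Let $\Omega=[0,1]$, $\cU=\mathbb R$, $\theta(u)=\frac12(u-1)^2$ and $Su\equiv u$, and fix $\beta_k>0$ with $t_k\to+\infty$. Let $Z\subset(0,1)$ be a nonempty compact null set. Let $\mathcal Y\subset C^\infty[0,1]$ be the set of nonnegative functions vanishing to infinite order on $Z$. For all $\psi$ in a residual subset of $\mathcal Y$, the set $\cM$ consists of all probability measures on $Z$, and each of them is a weak-$*$ cluster point of the multipliers (\ref{eq:ALM}), for every $\lambda^0$.
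\end{theorem}

To prove Theorem \ref{thm:main} we blow up the dual problem along the contact set. The limit problem has an explicit self-similar trajectory which solves the proximal iteration exactly for all step sizes, and whose marginal is $\mu^*$. Some ingredients are borrowed. The passage to the limit follows the idea that Mosco convergence implies convergence of gradient flows \cite{Attouch}, here in varying Hilbert spaces as in \cite{KS}. The contact measure is familiar from Laplace's method \cite{Hwang}. Selection along penalty paths is classical in finite dimensions \cite{ACH}, and truncated parabolic profiles occur in quadratically regularized optimal transport \cite{GGM}.

Section \ref{sec:dual} sets up the blow-up. Theorem \ref{thm:main} is proved in Section \ref{sec:sel}, which ends with examples, and Theorem \ref{thm:flat} in Section \ref{sec:flat}. Section \ref{sec:con} describes what is left open, and Appendix \ref{app} treats ADMM.

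Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega)$, a function $\lambda$ is identified with the measure $\lambda\,dx$, and $C$ is a constant which may change from line to line.

\section{The dual problem and its blow-up}\label{sec:dual}

\subsection{Some preliminary results}
For a signed measure $\mu$ on $\Omega$ let
\[
\Phi(\mu)=\sup_u\Big\{\theta(u^*)-\theta(u)-\int S(u-u^*)\,d\mu\Big\}\ge0 .
\]
This function is convex and weakly-$*$ lower semicontinuous, and it vanishes exactly when $-S^*\mu\in\partial\theta(u^*)$. The supremum is attained at the unique point $u(\mu)$ with $-S^*\mu\in\partial\theta(u(\mu))$. By strong convexity,
\begin{equation}\label{eq:Phi}
\frac{c_0}2\|u(\lambda)-u^*\|_\cU^2\le\Phi(\lambda)\le\frac1{2c_0}\|S^*(\lambda-\mu)\|_\cU^2\quad\forall\ \mu\in\cM .
\end{equation}
On $L^2(\Omega)$ the map $u(\cdot)$ is Lipschitz and $\nabla\Phi(\lambda)+s=\psi-Su(\lambda)$. We have
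\[
G(\lambda)=\Phi(\lambda)+\langle s,\lambda\rangle\quad\mbox{for}\ \lambda\ge0,
\]
and we set $G=+\infty$ elsewhere.

The iterates (\ref{eq:ALM}) satisfy $u^k=u(\lambda^k)$. Hence the ALM is the proximal point method for $G$ (cf. \cite{Rock}), that is,
\[
y^k:=(\lambda^{k-1}-\lambda^k)/\beta_k\in\partial G(\lambda^k).
\]
Moreover $y^k\le\psi-Su^k$, with equality where $\lambda^k>0$. Therefore
\begin{equation}\label{eq:obj}
(Su^k-\psi)_+\le|y^k|,\qquad \theta(u^*)-\theta(u^k)=G(\lambda^k)-\langle y^k,\lambda^k\rangle .
\end{equation}
We will use G\"uler's estimate \cite[Theorem 2.1]{Guler}, which does not require a minimizer of $G$. For $0\le j<k$ and $w\in\operatorname{dom}G$,
\begin{equation}\label{eq:Guler}
2(t_k-t_j)\big(G(\lambda^k)-G(w)\big)+(t_k-t_j)^2\|y^k\|^2+\|\lambda^k-w\|^2\le\|\lambda^j-w\|^2 .
\end{equation}

\subsection{Regular contact}
\begin{lemma}\label{lem:reg}
\begin{enumerate}[(1)]
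\item In case (A) the contact is regular, with $\kappa$ and $\nu$ as stated after Assumption \ref{ass}.
\item If $\Omega$ and $s$ are subanalytic and $|Z|=0$, then the contact is regular. Moreover $V(\eps)\sim c\,\eps^\kappa|\log\eps|^\ell$ with $\kappa$ rational and $\ell\ge0$ an integer, and $\eps(t)\sim c'(t\log^\ell t)^{-1/(\kappa+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use tubular coordinates $(z,\xi,h)$ near $Z$. Here $z\in Z$, the vector $\xi$ is normal to $Z$ in $\Sigma$, and $h\ge0$ is the distance to $\partial\Omega$. The variable $h$ is absent in the interior case. Uniformly as $(\xi,h)\to0$,
\begin{equation}\label{eq:tube}
\begin{gathered}
x=z+\xi+O(|\xi|^2+h),\qquad dx=J\,dz\,d\xi\,dh,\qquad J\to1,\\
s(x)=(1+o(1))\,q_z(\xi,h),\qquad q_z(\xi,h):=\tfrac12\,\xi^TQ_z\xi+b(z)h .
\end{gathered}
\end{equation}
The set $\{q_z<r\}$ has volume $v(z)r^\kappa$, where $v$ is a constant multiple of $b^{-1}(\det Q_z)^{-1/2}$. Hence $\eps^{-\kappa}\int_{\{s<\eps\}}\chi\,dx\to\int_Z\chi v\,dz$ for all $\chi\in C(\Omega)$.

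(2) By \cite{CLR}, the volume of the fibers of a bounded subanalytic family is a polynomial in finitely many subanalytic functions of the parameter and their logarithms. Let $\chi$ be a polynomial which is positive on $\Omega$. For small $\eps$, the integral $\int_{\{s<\eps\}}\chi\,dx$ is then a polynomial in $\log\eps$ whose coefficients are Puiseux series. It is therefore equivalent to $c_\chi\eps^\kappa|\log\eps|^\ell$. The exponents do not depend on $\chi$, because all these integrals are comparable to $V(\eps)$, and $\kappa>0$ because $V(\eps)\to0$. Such polynomials span a dense subspace of $C(\Omega)$, so the contact is regular. The formula for $\eps(t)$ follows from $\int(\eps-s)_+dx=\int_0^\eps V(r)\,dr$.
\end{proof}

\subsection{The rescaled problem}
Assume that the contact is regular. Let $T\to+\infty$ along a sequence and write $\eps=\eps(T)$. Equation (\ref{eq:eps}) says that $T\eps\int_0^1V(r\eps)\,dr=1$. By dominated convergence,
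\begin{equation}\label{eq:TeV}
T\eps V(\eps)\to\kappa+1,\qquad\mbox{and hence}\quad T\eps\to+\infty .
\end{equation}
Let $m_T=T\eps\,dx$, and let $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ refer to $L^2(m_T)$. We rescale by
\[
\Lambda=\frac{\lambda}{T\eps},\qquad Y=\frac y\eps,\qquad \tau=\frac tT,\qquad H_T(\Lambda)=\frac{G(\lambda)}\eps .
\]
Then $\Lambda\,m_T=\lambda\,dx$. The subgradient relation and (\ref{eq:Guler}) keep their form when $\lambda,y,t,G,\|\cdot\|$ are replaced by $\Lambda,Y,\tau,H_T,\|\cdot\|_T$.

The limit space is $L^2(m)$, with inner product $\langle\cdot,\cdot\rangle_m$ and norm $\|\cdot\|_m$, where
\[
m=\nu\otimes\omega\ \ \mbox{on}\ \ \hat\Omega=\Omega\times[0,+\infty),\qquad d\omega=\kappa(\kappa+1)r^{\kappa-1}dr .
\]
For $g\in C_c(\hat\Omega)$ put $g_T(x)=g(x,s(x)/\eps)$. Then
\begin{equation}\label{eq:vague}
\int g_T\,dm_T\to\int g\,dm .
\end{equation}
Indeed, Definition \ref{def:reg} and (\ref{eq:TeV}) give this for $\chi(x)1_{[0,R)}(r)$ with $\chi\in C(\Omega)$, and uniform approximation gives the general case.

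We say that $\Lambda_T$ converges \emph{weakly} to $\Lambda\in L^2(m)$ if $\|\Lambda_T\|_T$ is bounded and $\langle\Lambda_T,g_T\rangle_T\to\langle\Lambda,g\rangle_m$ for all $g\in C_c(\hat\Omega)$. The convergence is \emph{strong} if also $\|\Lambda_T\|_T\to\|\Lambda\|_m$. By (\ref{eq:vague}) and the Riesz theorem, bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous. If $W_T\to W$ strongly, then $\|W_T-g_T\|_T\to\|W-g\|_m$ for all $g\in C_c(\hat\Omega)$. By density, $\langle\Lambda_T,W_T\rangle_T\to\langle\Lambda,W\rangle_m$ whenever $\Lambda_T\to\Lambda$ weakly.

For $\Lambda\in L^1(m)$ let $\mu_\Lambda=(\int\Lambda(\cdot,r)\,d\omega)\,\nu$ be its marginal. On $L^2(m)$ define
\[
H(\Lambda)=\int r\Lambda\,dm\quad\mbox{if}\ \ \Lambda\ge0,\ \ \Lambda\in L^1(m),\ \ \mu_\Lambda\in\cM,
\]
and $H(\Lambda)=+\infty$ otherwise.

\begin{lemma}\label{lem:liminf}
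If $\Lambda_T\to\Lambda$ weakly and $H_T(\Lambda_T)$ is bounded, then $\Lambda_Tm_T\stackrel*\rightharpoonup\mu_\Lambda$ and
\[
H(\Lambda)\le\liminf\int\frac s\eps\,\Lambda_T\,dm_T\le\liminf H_T(\Lambda_T).
\]
\end{lemma}
\begin{proof}
Clearly $\Lambda\ge0$. Testing with functions $g$ which increase to $r$ gives $\int r\Lambda\,dm\le\liminf\int(s/\eps)\Lambda_T\,dm_T$. In particular $\Lambda\in L^1(m)$. Since
\begin{equation}\label{eq:tail}
\int_{\{s\ge R\eps\}}\Lambda_T\,dm_T\le H_T(\Lambda_T)/R,
\end{equation}
weak convergence extends to the test functions $\chi\in C(\Omega)$. Thus $\Lambda_Tm_T\stackrel*\rightharpoonup\mu_\Lambda$. Finally, $\Phi(\Lambda_Tm_T)\le C\eps\to0$ gives $\Phi(\mu_\Lambda)=0$, and so $\mu_\Lambda\in\cM$.
\end{proof}

\section{The selected Lagrange multiplier}\label{sec:sel}
In this section Assumption \ref{ass} is in force.

\subsection{The self-similar trajectory}
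We first check that a multiplier of finite entropy also exists in case (B). For $0\le g\in C_c(\hat\Omega)$ put $I(g)=\int ag\,dm=S^*\mu_g$. These vectors form a convex cone whose closure contains $a(\supp\nu)$. In finite dimensions a convex set has the same interior as its closure, so (\ref{eq:SU}) gives
\begin{equation}\label{eq:SU2}
0\in\operatorname{int}\big(\partial\theta(u^*)+\{I(g):\ 0\le g\in C_c(\hat\Omega)\}\big).
\end{equation}
Hence some $\mu_g$ is a multiplier, and it has a bounded density.

In both cases $\{f\in L^p(\nu):f\nu\in\cM\}$ is nonempty, closed and convex, and it does not contain $0$. It has a unique element $\varphi^{\kappa+1}$ of least norm. This defines $\mu^*$, and $E=\int\varphi^{\kappa+2}d\nu=\int\varphi\,d\mu^*$. The optimality condition is
\begin{equation}\label{eq:EL}
\int\varphi\,d(\mu-\mu^*)\ge0\quad\forall\ \mu\in\cM\ \mbox{with}\ \cE(\mu)<+\infty .
\end{equation}
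For $\tau\ge0$ define
\[
B_\tau(x,r)=(\tau^\gamma\varphi(x)-\tau r)_+,\qquad\gamma=\frac\kappa{\kappa+1}.
\]
For $c\ge0$ we have
\[
\int(c-r)_+d\omega=c^{\kappa+1},\quad\int(c-r)_+^2d\omega=\frac{2c^{\kappa+2}}{\kappa+2},\quad\int r(c-r)_+d\omega=\frac{\kappa c^{\kappa+2}}{\kappa+2}.
\]
Consequently, for all $\tau>0$,
\begin{equation}\label{eq:B}
\mu_{B_\tau}=\mu^*,\qquad\|B_\tau\|_m^2=\frac{2E}{\kappa+2}\tau^\gamma,\qquad H(B_\tau)=\frac{\kappa E}{\kappa+2}\tau^{\gamma-1}.
\end{equation}
The next lemma says that a proximal step for $H$, of any length, moves along this curve.

\begin{lemma}\label{lem:exact}
For $0\le\sigma\le\tau$ with $\tau>0$, and for $\Lambda\in\operatorname{dom}H$,
\begin{equation}\label{eq:exact}
(\tau-\sigma)\big(H(\Lambda)-H(B_\tau)\big)+\langle B_\tau-B_\sigma,\Lambda-B_\tau\rangle_m\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Write $\mu_\Lambda=c^{\kappa+1}\nu$ with a function $c\ge0$. Integrating
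\[
\tfrac12\Lambda^2+r\Lambda\ge c\Lambda-\tfrac12(c-r)_+^2,
\]
first in $r$ and then in $x$, gives $\frac{\kappa+1}{\kappa+2}\cE(\mu_\Lambda)\le\frac12\|\Lambda\|_m^2+H(\Lambda)<+\infty$. So (\ref{eq:EL}) applies to $\mu_\Lambda$. Next we claim that
\begin{equation}\label{eq:nest}
B_\tau=\big(B_\sigma+(\tau^\gamma-\sigma^\gamma)\varphi-(\tau-\sigma)r\big)_+ .
\end{equation}
This is clear if $\sigma=0$, and at points where $B_\sigma>0$. At the other points $r\ge\sigma^{\gamma-1}\varphi$, and both sides vanish because $\tau^{\gamma-1}\le\sigma^{\gamma-1}$. Since $\Lambda\ge0$, identity (\ref{eq:nest}) implies the pointwise inequality
\[
\big(B_\tau-B_\sigma+(\tau-\sigma)r\big)(\Lambda-B_\tau)\ge(\tau^\gamma-\sigma^\gamma)\,\varphi\,(\Lambda-B_\tau).
\]
The integral of the right-hand side is nonnegative by (\ref{eq:EL}) and (\ref{eq:B}).
\end{proof}

\subsection{Approximation of the trajectory}
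\begin{lemma}\label{lem:rec}
For every $\tau>0$ there are $W_{T,\tau}\to B_\tau$ strongly with $H_T(W_{T,\tau})\to H(B_\tau)$.
\end{lemma}
\begin{proof}
We omit the index $\tau$ in $W_{T,\tau}$.

\emph{Case (A).} We use the coordinates (\ref{eq:tube}). Put $c_T=(\kappa+1)/(T\eps^{\kappa+1}\int_Zv\,dz)$, so that $c_T\to1$ by (\ref{eq:TeV}). The map $(z,\xi,h)\mapsto(z,q_z(\xi,h)/\eps)$ sends the measure $c_TT\eps\,dz\,d\xi\,dh$ exactly to $m$. Define
\[
W_T=c_TJ^{-1}B_\tau\big(z,q_z(\xi,h)/\eps\big)\quad\mbox{if}\ \ \varphi(z)\le\eps^{-1/2},
\]
and $W_T=0$ elsewhere. Where $W_T\ne0$ we have $|\xi|^2+h\le C\eps\varphi(z)\le C\sqrt\eps$. Thus $W_T$ is well defined for large $T$, and (\ref{eq:tube}) holds uniformly on this set. By dominated convergence, $W_T\to B_\tau$ strongly and $\int(s/\eps)W_T\,dm_T\to H(B_\tau)$.

It remains to show that $\Phi(W_Tm_T)=o(\eps)$. For $\|u\|_\cU\le1$, on the same set,
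\[
|Su(x)-Su(z)-\nabla Su(z)\cdot\xi|\le C(\eps\varphi(z))^{(1+\alpha)/2}.
\]
The measure $W_Tm_T$ is even in $\xi$, and its marginal on $Z$ is the restriction of $\mu^*$ to $\{\varphi\le\eps^{-1/2}\}$. Hence
\[
\|S^*(W_Tm_T-\mu^*)\|_\cU\le C\int(\eps\varphi)^{(1+\alpha)/2}d\mu^*+C\mu^*(\{\varphi>\eps^{-1/2}\}).
\]
Both terms are $o(\sqrt\eps)$ because $\varphi\in L^1(\mu^*)$. The claim follows from (\ref{eq:Phi}).

\emph{Case (B).} Approximate $B_\tau$ in $L^2(m)\cap L^1((1+r)m)$ by nonnegative functions in $C_c(\hat\Omega)$. By (\ref{eq:vague}) and a diagonal argument, there are $W^0_T\ge0$ converging strongly to $B_\tau$ with
\[
\int\frac s\eps\,W_T^0\,dm_T\to H(B_\tau),\qquad e_T:=S^*(W^0_Tm_T-\mu^*)\to0 .
\]
By (\ref{eq:SU2}) we can choose finitely many $\pi_i\in\partial\theta(u^*)$ and $0\le g^i\in C_c(\hat\Omega)$ such that $0$ is interior to the convex hull of the points $\pi_i+I(g^i)$. For large $T$, the convex hull of the points $\pi_i+S^*(g_T^im_T)$ then contains a closed ball about $0$ of fixed radius $\rho>0$. Put $\delta_T=\|e_T\|_\cU/\rho$, and choose convex weights $w_i$, depending on $T$, with
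\[
\delta_T\sum_iw_i\big(\pi_i+S^*(g_T^im_T)\big)=-e_T .
\]
The function $W_T=(W_T^0+\delta_T\sum_iw_ig^i_T)/(1+\delta_T)$ satisfies
\[
-S^*(W_Tm_T)=\frac{-S^*\mu^*+\delta_T\sum_iw_i\pi_i}{1+\delta_T}\in\partial\theta(u^*).
\]
Thus $\Phi(W_Tm_T)=0$. As $\delta_T\to0$, the sequence $W_T$ has the required limits.
\end{proof}

We also set $W_{T,0}=0$, which converges strongly to $B_0=0$.

\subsection{Convergence of the rescaled multipliers}
\begin{theorem}\label{thm:blow}
For each $T$ consider a finite run of (\ref{eq:ALM}) with arbitrary penalties, whose sum $t\le T$ satisfies $t/T\to\bar\tau>0$. Assume that the initial multipliers are bounded in $L^2(\Omega)$. Let $\Lambda_T$ and $Y_T$ be the last rescaled multiplier and subgradient of the run. Then $\Lambda_T\to B_{\bar\tau}$ strongly, $H_T(\Lambda_T)\to H(B_{\bar\tau})$, and $\|Y_T\|_T$ is bounded.
\end{theorem}
\begin{proof}
Let $D=\limsup\|\Lambda_T-W_{T,\bar\tau}\|_T$. We show that $D=0$, working along a subsequence on which $D$ is a limit. Fix $\eta\in(0,\bar\tau)$.

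\emph{Step 1: a coarse partition.} Call the rescaled times $t_j/T$ of a run its nodes. Keep the first node, the last node, and, for each multiple of $\eta$, the nearest node on either side of it. Two consecutive kept nodes either are joined by a single step of the method or are at distance at most $\eta$. The number of kept nodes is bounded. After passing to a subsequence, we may assume that this number is constant, that it does not depend on $T$ which pairs are single steps, and that the kept nodes converge to
\[
0=\tau_0\le\tau_1\le\dots\le\tau_N=\bar\tau .
\]
Let $\tau_{T,i}$ be the kept nodes, and let $\Lambda_{T,i}$ and $Y_{T,i}$ be the corresponding iterates.

\emph{Step 2: a priori bounds.} By (\ref{eq:TeV}), $\|\Lambda_{T,0}\|_T\to0$. For $i\ge1$ and $\sigma>0$, estimate (\ref{eq:Guler}) with $j=0$ gives
\begin{multline}\label{eq:apriori}
\limsup\big\{2\tau_{T,i}H_T(\Lambda_{T,i})+\tau_{T,i}^2\|Y_{T,i}\|_T^2+\|\Lambda_{T,i}-W_{T,\sigma}\|_T^2\big\}\\
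\le\|B_\sigma\|_m^2+2\tau_iH(B_\sigma).
\end{multline}
So we may assume that $\Lambda_{T,i}\to\Lambda_i$ weakly and that $D_i=\lim\|\Lambda_{T,i}-W_{T,\tau_i}\|_T$ exists. Take $\sigma=\tau_i$ if $\tau_i>0$, and let $\sigma\to0$ if $\tau_i=0$. In both cases (\ref{eq:B}) yields
\begin{equation}\label{eq:Dsmall}
D_i^2\le2E\tau_i^\gamma .
\end{equation}
If $\tau_i>0$, then $H_T(\Lambda_{T,i})$ is bounded, and Lemma \ref{lem:liminf} gives $H(\Lambda_i)\le\liminf H_T(\Lambda_{T,i})$.

\emph{Step 3: propagation.} Let $\sigma=\tau_{i-1}$ and $\tau=\tau_i>0$, and put
\[
P=\langle B_\tau-B_\sigma,\Lambda_i-B_\tau\rangle_m=\lim\langle W_{T,\tau}-W_{T,\sigma},\Lambda_{T,i}-W_{T,\tau}\rangle_T .
\]
If the two nodes are joined by a single step, the subgradient inequality reads
\[
(\tau_{T,i}-\tau_{T,i-1})\big(H_T(\Lambda_{T,i})-H_T(W_{T,\tau})\big)\le\langle\Lambda_{T,i-1}-\Lambda_{T,i},\Lambda_{T,i}-W_{T,\tau}\rangle_T .
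\]
In the limit, $(\tau-\sigma)(H(\Lambda_i)-H(B_\tau))\le D_{i-1}D_i-D_i^2-P$. By (\ref{eq:exact}),
\begin{equation}\label{eq:long}
D_i\le D_{i-1}.
\end{equation}
Otherwise $\tau-\sigma\le\eta$. If in addition $\sigma>0$, we apply (\ref{eq:Guler}) between the two nodes with the test function $W_{T,\sigma}$. In the limit,
\[
2(\tau-\sigma)\big(H(\Lambda_i)-H(B_\sigma)\big)+D_i^2+2P\le D_{i-1}^2 .
\]
By (\ref{eq:exact}) again,
\begin{equation}\label{eq:short}
D_i^2\le D_{i-1}^2+2\eta\big(H(B_{\tau_{i-1}})-H(B_{\tau_i})\big).
\end{equation}

\emph{Step 4: conclusion.} Let $l$ be the first index with $\tau_l\ge\eta$. Either $\tau_l\le2\eta$, or (\ref{eq:long}) holds for $i=l$. In both cases $D_l^2\le2E(2\eta)^\gamma$ by (\ref{eq:Dsmall}). Since $H(B_\tau)$ decreases in $\tau$, inequality (\ref{eq:short}) holds for all $i>l$. Summing, we get
\[
D^2=D_N^2\le2E(2\eta)^\gamma+2\eta H(B_\eta)\le6E\eta^\gamma .
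\]
Letting $\eta\to0$ gives $D=0$, which is the strong convergence. Estimate (\ref{eq:apriori}) for the last node holds along the whole sequence, so $\|Y_T\|_T$ is bounded. Hence
\[
H_T(\Lambda_T)\le H_T(W_{T,\bar\tau})+\|Y_T\|_T\|\Lambda_T-W_{T,\bar\tau}\|_T\to H(B_{\bar\tau}).
\]
Lemma \ref{lem:liminf} gives the opposite inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Take $T=t_k$ in Theorem \ref{thm:blow}. Then
\begin{equation}\label{eq:two}
\Lambda_T\to B_1\ \ \mbox{strongly},\qquad H_T(\Lambda_T)\to H(B_1).
\end{equation}
Statement (1) and the two equivalences in (2) follow from Lemma \ref{lem:liminf} and (\ref{eq:B}). The lemma also shows that the term $\langle s,\lambda^k\rangle/\eps_k$ alone has lower limit at least $H(B_1)$. Hence $\Phi(\lambda^k)=o(\eps_k)$, and (\ref{eq:Phi}) gives $\|u(\lambda^k)-u^*\|_\cU=o(\sqrt{\eps_k})$.

If $\varphi$ is continuous, then $B_1\in C_c(\hat\Omega)$ and $\|\Lambda_T-(B_1)_T\|_T\to0$. For each $R$ the sets $\{s<R\eps\}$ have bounded $m_T$-measure. The Cauchy--Schwarz inequality and (\ref{eq:tail}) therefore give $\int|\Lambda_T-(B_1)_T|\,dm_T\to0$. This is the last assertion of (2).

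Now let $\beta_k/t_k\to0$. By dominated convergence, $\tau\mapsto B_\tau$ is differentiable in $L^2(m)$ at $\tau=1$, with derivative $\dot B=(\gamma\varphi-r)1_{\{r<\varphi\}}$. Direct integration and (\ref{eq:B}) give
\begin{equation}\label{eq:Bdot}
\|\dot B\|_m^2=\langle\dot B,B_1\rangle_m=-\frac d{d\tau}H(B_\tau)\Big|_{\tau=1}=\frac{\gamma E}{\kappa+2}.
\end{equation}
Let $Y$ be a weak cluster point of $Y_T$. For $\sigma\in(0,1)$ we can choose $j=j(k)$ with $t_j/t_k\to\sigma$. Theorem \ref{thm:blow} and (\ref{eq:Guler}), tested with $W_{T,1}$, give $(1-\sigma)\|Y\|_m\le\|B_\sigma-B_1\|_m$. Letting $\sigma\to1$, we obtain $\|Y\|_m\le\|\dot B\|_m$.

The subgradient inequality, tested with $W_{T,\tau}$, gives $H(B_\tau)-H(B_1)\ge\langle Y,B_\tau-B_1\rangle_m$ for all $\tau>0$. By (\ref{eq:Bdot}), $\langle Y,\dot B\rangle_m=-\|\dot B\|_m^2$. Hence $Y=-\dot B$, and (\ref{eq:obj}) yields
\[
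\frac{\theta(u^*)-\theta(u^k)}{\eps_k}\to H(B_1)+\langle\dot B,B_1\rangle_m=\frac{(\kappa+\gamma)E}{\kappa+2}=\frac{\kappa E}{\kappa+1}.
\]

Finally put $v^k=u^k-u^*$. Since $\theta(u^*)-\theta(u^k)\le\|S^*\mu^*\|_\cU\|v^k\|_\cU$, we have $\liminf\|v^k\|_\cU/\eps_k>0$. In case (B), suppose that $\|v^k\|_\cU/\eps_k\to+\infty$ and $v^k/\|v^k\|_\cU\to e$ along a subsequence. By (\ref{eq:obj}),
\[
\int_{\{s<\eps_k\}}\big(\langle a,v^k\rangle_\cU/\eps_k-1\big)_+^2\,dm_T\le\|Y_T\|_T^2\le C .
\]
It follows that $\int\langle a,e\rangle_+^2\,d\nu=0$, so $\langle a,e\rangle_\cU\le0$ on $\supp\nu$. Also $\langle\pi,e\rangle_\cU\le0$ for all $\pi\in\partial\theta(u^*)$, because $\theta(u^k)<\theta(u^*)$ for large $k$. This contradicts (\ref{eq:SU}), and the proof is complete. \qed

\begin{Remark}
Theorem \ref{thm:blow} allows runs of a single step. Therefore statements (1) and (2) also hold for the quadratic penalty (Moreau--Yosida) method, and for the exact safeguarded ALM with penalty tending to infinity (cf. \cite{HK,KSW}). For these methods $t_k$ is the current penalty.
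\end{Remark}

\subsection{Examples}
\begin{Example}
Let $\cU$ be $L^2$ of the unit circle with normalized arc length, and let $\theta(u)=\frac12\|u-1\|_\cU^2$. Let $Su$ be the harmonic extension of $u$, restricted to a closed disc $\Omega$ about $0$ of radius less than $1$. Let $\psi\ge0$ be smooth and vanish exactly on two disjoint smooth Jordan curves around $0$ in the interior of $\Omega$, with positive second normal derivative $\psi_{nn}$.

Then $u^*=0$, and $\cM$ consists of the measures $\mu\ge0$ on the curves with $\int Su\,d\mu=Su(0)$ for all $u$. It contains the harmonic measure at $0$ of either curve, so the multiplier is not unique and (A) holds. The ALM and ADMM converge to the multiplier whose density $f$ with respect to arc length minimizes $\int_Zf^{5/3}\psi_{nn}^{1/3}\,dz$. For a fixed penalty, the duality gap is equivalent to a positive multiple of $k^{-2/3}$.
\end{Example}

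\begin{Example}
Consider $\min\frac12(u-1)^2$ subject to $a(x)u\le\psi(x)$, where $a>0$ and $\min\psi=0$. Whenever the contact is regular, (B) holds, and H\"older's inequality shows that $\mu^*$ is a multiple of $a^{\kappa+1}\nu$.

Take $\Omega=[-1,1]^2$, $a=1$ and $\psi=x_1^2x_2^2$. Every probability measure on the two axes is a multiplier. Here $V(\eps)\sim2\sqrt\eps\,|\log\eps|$ and $\nu=\delta_0$. Thus $\lambda^k\stackrel*\rightharpoonup\delta_0$ for every $\lambda^0$, and with a fixed penalty the primal error of the ALM is exactly of order $(k\log k)^{-2/3}$.
\end{Example}

\section{Flat contact}\label{sec:flat}
We prove Theorem \ref{thm:flat}. The set $\mathcal Y$ is closed in $C^\infty[0,1]$, so it is a Baire space. For $\psi\in\mathcal Y$ we have $u^*=0$ and $s=\psi$, and $\cM$ is the set of probability measures on $\{\psi=0\}$. Moreover
\[
G(\lambda)=\tfrac12\Big(1-\int\lambda\,dx\Big)^2+\langle\psi,\lambda\rangle\quad\mbox{for}\ \lambda\ge0,\qquad\inf G=0 .
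\]
By (\ref{eq:Guler}), $G(\lambda^k)\to0$ for every initial point. In other words,
\begin{equation}\label{eq:mass}
\int\lambda^k\,dx\to1,\qquad\langle\psi,\lambda^k\rangle\to0 .
\end{equation}
Each $\lambda^k\in L^2$ depends continuously on $\psi$, since it is the image of $\lambda^{k-1}-\beta_k\psi$ under a proximal map which does not involve $\psi$.

First let $\lambda^0=0$, and suppose that $F=\{\psi=0\}$ has positive measure. Then $1_F/|F|$ minimizes $G$, so $\lambda^k$ is bounded in $L^2$. Together with (\ref{eq:mass}), this shows that the mass of $\lambda^k$ outside $F$ tends to $0$. By (\ref{eq:ALM}), $\lambda^k$ is constant on $F$. Hence $\lambda^k\to1_F/|F|$ in $L^1$.

Let $\operatorname{dist}$ be the bounded Lipschitz distance between measures. For a probability measure $\mu$ on $Z$ and $j\ge1$, the set
\[
O_{\mu,j}=\{\psi\in\mathcal Y:\ \operatorname{dist}(\lambda^k,\mu)<1/j\ \mbox{for some}\ k\ge j\}
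\]
is open. We show that it is dense. Multiply a given $\psi\in\mathcal Y$ by a smooth cutoff which vanishes within distance $\delta$ of $Z$, equals $1$ beyond distance $3\delta$, and has derivatives of order $i$ bounded by $C_i\delta^{-i}$. Since $\psi$ is flat on $Z$, the products tend to $\psi$ in $C^\infty$ as $\delta\to0$. Within distance $\delta$ of $Z$, choose a finite union $F'$ of closed intervals whose uniform distribution is at distance less than $1/j$ from $\mu$. Add to the product a small positive multiple of a nonnegative smooth function which vanishes exactly on $Z\cup F'$ and is flat there. The sum has zero set $Z\cup F'$, so it belongs to $O_{\mu,j}$ by the preceding paragraph.

The functions in $\mathcal Y$ which are positive at all points at distance at least $1/j$ from $Z$ also form an open dense set. Intersect all these sets, for $j\ge1$ and for $\mu$ in a countable dense family. For $\psi$ in the resulting residual set we have $\{\psi=0\}=Z$, and every probability measure on $Z$ is a cluster point of $\lambda^k$.

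Let $\hat\lambda^k$ be generated from another initial point. Proximal maps are nonexpansive, so $\|\hat\lambda^k-\lambda^k\|\le\|\hat\lambda^0\|$. By (\ref{eq:mass}), for every $\delta>0$,
\[
\limsup\|\hat\lambda^k-\lambda^k\|_{L^1}\le\|\hat\lambda^0\|\,V(\delta)^{1/2}.
\]
Since $V(\delta)\to|Z|=0$, the two sequences have the same cluster points. \qed

\section{Conclusions}\label{sec:con}
Under Assumption \ref{ass}, the multipliers of the ALM, of ADMM and of the penalty method diverge in $L^2$ along one self-similar profile. As measures they converge to the multiplier of least entropy. Both the entropy and the exact rate are determined by the distribution of the nearly active points. For flat contact there need be no selection at all.

Two situations are not covered. If $|Z|>0$, the limit may depend on the initial point, as it does when there are several multipliers in $L^2$. If $|Z|=0$ but every multiplier charges parts of $Z$ with different exponents, then the entropy is infinite on $\cM$ and several scales interact. We do not know whether the whole sequence of multipliers converges for every analytic problem of this second kind.

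\appendix
\section{The proof of Theorem \ref{thm:ADMM}}\label{app}
We show that ADMM is an inexact ALM whose errors are negligible on the scale of the blow-up. Write $\Delta\lambda^k=\lambda^k-\lambda^{k-1}$, and similarly for the other sequences.

\subsection{Comparison with the ALM}
By (\ref{eq:ADMM}),
\[
u^k=u(\tilde\lambda^k)\ \ \mbox{with}\ \ \tilde\lambda^k=\lambda^k+\beta\Delta\zeta^k,\qquad\lambda^k=(\lambda^{k-1}+\beta(Su^k-\psi))_+ .
\]
Put $e^k=\nabla\Phi(\lambda^k)-\nabla\Phi(\tilde\lambda^k)$. Then
\begin{equation}\label{eq:inexact}
y^k:=e^k-\Delta\lambda^k/\beta\in\partial G(\lambda^k),\qquad\|e^k\|\le C\|\Delta\zeta^k\| .
\end{equation}
Let $\rho^k=\Delta\lambda^k+\beta\Delta\zeta^k$ and $R_k=\|\rho^k\|^2$, and let $k\ge2$. Since $\lambda^j$ is normal to $\{\zeta\le\psi\}$ at $\zeta^j$ for $j\ge1$, we have $\langle\Delta\lambda^k,\Delta\zeta^k\rangle\ge0$. In particular $\|y^k\|^2\le CR_k$. Furthermore,
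\[
\Delta\tilde\lambda^{k+1}=\rho^{k+1}-\beta\Delta\zeta^k,\qquad\beta S\Delta u^{k+1}=\rho^{k+1}-\Delta\lambda^k .
\]
Strong monotonicity of $\partial\theta$ gives
\[
\beta c_0\|\Delta u^{k+1}\|_\cU^2\le-\langle\Delta\tilde\lambda^{k+1},\beta S\Delta u^{k+1}\rangle\le-\langle\rho^{k+1},\rho^{k+1}-\rho^k\rangle .
\]
This is a form of the firm nonexpansiveness of the Douglas--Rachford map \cite{LM}, namely
\[
2\beta c_0\|\Delta u^{k+1}\|_\cU^2+\|\Delta\rho^{k+1}\|^2\le R_k-R_{k+1}.
\]
As $\beta\Delta\zeta^k=\beta S\Delta u^{k+1}-\Delta\rho^{k+1}$, we conclude that
\begin{equation}\label{eq:ek}
\|e^k\|^2+\|\Delta\zeta^k\|^2\le C(R_k-R_{k+1}).
\end{equation}
By (\ref{eq:inexact}), (\ref{eq:ek}) and $\|\Delta\lambda^k\|^2\ge R_k/2-\beta^2\|\Delta\zeta^k\|^2$, there is $C_1>0$ with
\[
G(\lambda^k)-G(\lambda^{k-1})\le-\frac{\|\Delta\lambda^k\|^2}{2\beta}+\frac\beta2\|e^k\|^2\le-\frac{R_k}{4\beta}+C_1(R_k-R_{k+1}).
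\]
Thus $L_k=G(\lambda^k)+C_1R_{k+1}\ge0$ satisfies $L_k+R_k/(4\beta)\le L_{k-1}$. Since $R_k$ is nonincreasing, it follows that
\begin{equation}\label{eq:Rk}
\sum_kR_k<+\infty,\qquad kR_k\le CL_{\lfloor k/2\rfloor}.
\end{equation}
Summation by parts in (\ref{eq:ek}) now gives $\sum_kk\|e^k\|^2<+\infty$.

Let $\hat\lambda^k$ be the multipliers of (\ref{eq:ALM}) with $\beta_k=\beta$ and $\hat\lambda^0=\lambda^0$. By (\ref{eq:inexact}), $\lambda^k$ is the proximal point of $\lambda^{k-1}+\beta e^k$. Nonexpansiveness and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:close}
\|\lambda^k-\hat\lambda^k\|\le\beta\sum_{j\le k}\|e^j\|\le C\sqrt{\log k}.
\end{equation}

\subsection{Transfer of the asymptotics}
The function $\eps\mapsto\int_0^\eps V(r)\,dr$ is regularly varying at $0$ with index $\kappa+1$. Hence $\eps(t)$ is regularly varying at infinity with index $-1/(\kappa+1)$ (cf. \cite[Theorem 1.5.12]{BGT}). In particular
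\[
\log k=o(k\eps_k),\qquad\eps_{\lfloor k/2\rfloor}\le C\eps_k .
\]
By (\ref{eq:close}) and Theorem \ref{thm:blow}, the rescaled multipliers of ADMM converge strongly to $B_1$.

By (\ref{eq:inexact}), (\ref{eq:Rk}), (\ref{eq:close}) and the boundedness of $R_k$,
\[
L_k\le G(\hat\lambda^k)+\|y^k\|\,\|\lambda^k-\hat\lambda^k\|+C_1R_k\le G(\hat\lambda^k)+C\Big(\frac{L_{\lfloor k/2\rfloor}\log k}{k}\Big)^{1/2}.
\]
Therefore $q_k=L_k/\eps_k$ satisfies $q_k\le H(B_1)+o(1)+o(1)\sqrt{q_{\lfloor k/2\rfloor}}$. By induction $q_k$ is bounded, and then $\limsup q_k\le H(B_1)$. Together with Lemma \ref{lem:liminf}, this proves (\ref{eq:two}) for ADMM.

In Section \ref{sec:proof}, statements (1) and (2) were derived from (\ref{eq:two}) alone, with $u(\lambda^k)$ in place of $u^k$. Finally, $\|u^k-u(\lambda^k)\|_\cU\le C\sqrt{R_k}\le C\sqrt{\eps_k/k}$. \qed

\end{document}
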